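# Polylogarithmic Additive Approximation for the Rectangle Escape Problem, Optimal for Disjoint Rectangles Unless NP ⊆ BPP

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Rectangle Escape Problem (REP) asks to extend each of $n$ rectangles to a side of an enclosing region so that the maximum density is as small as possible. Earlier algorithms guarantee an additive error of order $\min\{OPT,\sqrt{OPT\log n}\}$. We reduce the error to $O(\log^2 n)$ for all instances and, with randomization, to $O(\log^{3/2}n)$ for disjoint rectangles. For disjoint rectangles, $\log^{3/2}n$ is also the order of the worst additive gap of the standard linear program (LP), and no polynomial-time algorithm has an error of smaller order unless NP $\subseteq$ BPP. More generally, suppose that only the rectangles not touching the boundary must be disjoint. Among such instances with LP value at most $d$, for $d$ between a constant and $n$, the worst additive gap is $\Theta(\min\{d,\ \log n\sqrt{\log(2+d/\log n)}\})$, and our algorithm attains this bound.**

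## I. Introduction

An instance of the Rectangle Escape Problem (REP) consists of $n$ axis-parallel rectangles inside a rectangular region $R$. Every rectangle must be stretched to the left, right, top or bottom side of $R$. The goal is to minimize the maximum density, that is, the largest number of stretched rectangles over one point.

Ma, Kong, Wong and Young [11] introduced REP as a model of bus escape routing in printed circuit boards. A rectangle bounds the pins of one bus, and the maximum density is a lower bound on the number of routing layers. They proved NP-completeness and rounded a linear program (LP) to obtain a 4-approximation. Their experiments suggested much more: in all ten industrial cases, the optimum was the LP value rounded up. Since every extra layer is costly, this raises two additive questions. How far can the optimum be from the LP value, and how close to the optimum can an efficient algorithm come?

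Ahmadinejad et al. [3] showed that deciding density 2 is NP-hard, even for disjoint rectangles. They also showed that independent rounding gives a $(1+\epsilon)$-approximation when $OPT=\Omega(\epsilon^{-2}\log n)$, which amounts to an additive error of $O(\sqrt{OPT\log n})$. Other work treats density 1 and restricted directions [2], and the variant in which only some rectangles escape [5], [6]. These results leave room for an $OPT+1$ algorithm, while the guaranteed error can be polynomial in $n$.

We answer both questions up to constant factors for disjoint rectangles, and up to a factor $O(\sqrt{\log n})$ in general. The answer to the second assumes NP $\not\subseteq$ BPP. Call an instance *separated* if the rectangles that do not touch the boundary of $R$ are pairwise disjoint. This models disjoint pin clusters together with arbitrary pre-routed buses. Write $LP$ for the LP value, and put

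$$g(n,d)=\min\Big\{d,\ \log n\,\sqrt{\log(2+d/\log n)}\Big\}.$$

Our results are the following.

- A deterministic algorithm finds density $LP+O(\log n\cdot\log(2+LP/\log n))$ on every instance. A randomized one finds density $LP+O(g(n,LP))$ on separated instances (Theorem 4). These errors are $O(\log^2n)$ and $O(\log^{3/2}n)$, respectively.
- Even for disjoint rectangles, the LP has additive gap $\Omega(\log^{3/2}n)$, and polynomial-time algorithms have error $\Omega(\log^{3/2}n)$ unless NP $\subseteq$ BPP (Theorem 1).
- For every $d$ between a constant and $n$, the worst gap on separated instances with $LP\le d$ is $\Theta(g(n,d))$ (Corollary 1). Under the randomized Exponential Time Hypothesis (ETH), this is also the best error achievable in polynomial time, except possibly for $\log n/\log\log n<d<\log^2n$ (Theorem 3).
- The $O(\log^2n)$ bound, and the $O(\log^{3/2}n)$ bound for disjoint rectangles, extend to weighted REP after multiplication by the largest weight (Theorem 5).

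The exponent $3/2$ comes from Tusnády's problem on the discrepancy of points with respect to rectangles. Nikolov [14] proved the upper bound for that problem, and Wei [16] recently proved the matching lower bound. Their theorems do not apply to REP directly. Density is constrained only from above, a rectangle has four choices, and a large discrepancy does not by itself imply computational hardness. We handle these issues with a one-sided version of Wei's argument and an array of squares that obeys a conservation law. The plan of combining a gap problem with a robust high-discrepancy system is due to Charikar, Newman and Nikolov [7].

Section II fixes the notation. Section III proves the lower bounds, Section IV gives the algorithm, and Section V lists what remains open.

## II. Problem Definition

RECTANGLE ESCAPE PROBLEM (REP)

INSTANCE: A rectangular region $R$ containing at most $n$ axis-parallel rectangles $r_i$, where $n\ge2$.

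QUESTION: Which choice of escape directions gives the smallest maximum density?

For $*\in\{l,r,t,b\}$, let $r_{i*}$ be $r_i$ together with its extension to the left, right, top or bottom side. The lines through the sides of the rectangles cut $R$ into $O(n^2)$ *tiles*. Density is measured on tiles, so rectangles that merely touch count as disjoint. The LP of [11] is

$$\min\ d\qquad\text{s.t.}\qquad \sum_* x_{i*}=1\ \ \forall i,\qquad \sum_{i,*:\ p\subseteq r_{i*}}x_{i*}\le d\ \ \forall\text{ tiles }p,\qquad x\ge0 .$$

Its optimum is $LP$, and its integer optimum is $OPT$. Choosing the largest variable of each rectangle gives density at most $4LP$. This is the algorithm LPAPX of [11].

A rectangle is *fixed* if one of its sides lies on the boundary of $R$. Escaping through that side covers nothing new, so in the unweighted problem we may assume that fixed rectangles do so, both in integer and in LP solutions. An instance is *disjoint* if all its rectangles are pairwise disjoint, and *separated* if the non-fixed ones are.

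Logarithms are to base 2, and implied constants are absolute.

## III. Proof of the Lower Bounds

### A. Random Offsets

The first lemma follows the method of Wei [16]: reveal random positions digit by digit, gain a square root at every digit, and take a union bound using bounded differences. We need a different conclusion, which is one-sided and uses test locations that are exactly equidistributed. We therefore replace Wei's oscillation potential by an adaptively built sequence of tests.

*Lemma 1:* For every $\gamma\in(0,1]$ there is $c_0>0$ such that the following holds for all large $\ell$. Let $T=9^\ell$, cut $[0,1]$ into $3^\ell$ equal *cells*, and let $u_1,\dots,u_T$ be independent uniformly random cell midpoints. With probability at least $0.9$, for every $z\in\{-2,\dots,2\}^T$ with at least $\gamma T$ nonzero entries there are cells $C_1,\dots,C_T$, among which all cells occur equally often, such that

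$$\sum_{t=1}^T\Big(\operatorname{avg}_{C_t}F_t-\operatorname{avg}_{[0,1]}F_t\Big)\ge c_0T\ell^{3/2},\qquad\text{where } F_t(x)=\sum_{s\le t}z_s\mathbf 1[x>u_s].\tag{1}$$

*Proof:* Name the cells, in lexicographic order, by the strings in $\{-1,0,1\}^\ell$. Let $\tau_s$ be the string of $u_s$. For a fixed $z$, we build the strings $\sigma_t$ of the cells $C_t$ one digit at a time. A superscript $j$ denotes the first $j$ digits.

Let $b\le\ell$ be a power of 3, chosen below. Cut $\{1,\dots,T\}$ into consecutive runs of length $3^jb$, called *$j$-windows*. The 0-windows are called *blocks*. We maintain the following invariant.

(∗) The string $\sigma^j_t$ is constant on each block, and in each $j$-window every string of length $j$ belongs to exactly one block.

For strings of equal length, let $\kappa(\sigma,\tau)$ be $1$, $1/2$ or $0$ according as $\sigma>\tau$, $\sigma=\tau$ or $\sigma<\tau$. Let $\bar\kappa(\tau)$ be its mean over all $\sigma$. Put

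$$Y_j=\sum_s z_s\sum_{t\ge s}\big(\kappa(\sigma_t^j,\tau_s^j)-\bar\kappa(\tau_s^j)\big).$$

Then $Y_0=0$, and $Y_\ell$ is the left side of (1). By (∗), a complete $j$-window contributes zero to an inner sum.

*One step.* Given the first $j$ digits, reveal the next digit $\xi_s$ of every $\tau_s$. A *group* is a pair $(W,\rho)$, where $W$ is a $(j+1)$-window and $\rho$ is a string of length $j$. Its *members* are the $s\in W$ with $\tau_s^j=\rho$.

Exactly three blocks of $W$ have $\sigma^j=\rho$, one in each third of $W$. We give them the next digits $(-1,0,1)$ or $(1,0,-1)$. Both options preserve (∗). If $\alpha_t$ denotes the new digit of $\sigma_t$, the inner sum of a member $s$ changes by

$$\sum_{t\in W,\ t\ge s}\Big(\tfrac12\mathbf 1[\sigma_t^j=\rho]\operatorname{sgn}(\alpha_t-\xi_s)+3^{-j-1}\xi_s\Big).\tag{2}$$

This is at most $5b/2$ in absolute value. Multiply (2) by $z_s$ and sum over the members. Call the results $Z^+$ and $Z^-$ for the two options. We take the better option in every group, so

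$$Y_{j+1}-Y_j=\sum_{\text{groups}}\max(Z^+,Z^-).$$

Changing one digit $\xi_s$ changes this increment by at most $10b$.

Let $\mathbb E_j$ denote expectation given the first $j$ digits. For a fixed $\alpha$, the mean of $\operatorname{sgn}(\alpha-\xi_s)$ is $2\alpha/3$. Hence $\mathbb E_j(Z^++Z^-)=0$. Moreover,

$$Z:=Z^+-Z^-=\sum_{\text{members }s}z_s\,\omega_s\,\psi(\xi_s),\qquad \psi(0)=1,\quad\psi(\pm1)=\tfrac12 .$$

Here $\omega_s$ is the number of $t\ge s$ in the third block minus the number in the first block. Thus $\omega_s=b$ if $s$ lies in the middle third of $W$.

Let $m$ count the members in the middle third with $z_s\ne0$, and let $Z'$ be an independent copy of $Z$. Then $Z-Z'$ is a sum of independent symmetric terms, $m$ of which have mean absolute value at least $2b/9$. By the Khintchine and Cauchy–Schwarz inequalities,

$$\mathbb E_j\max(Z^+,Z^-)=\tfrac12\mathbb E_j|Z|\ge\tfrac14\mathbb E_j|Z-Z'|\ge\frac1{4\sqrt2}\cdot\frac{2b}9\sqrt m\ge\frac{b\sqrt m}{26}.\tag{3}$$

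*The total expected gain.* Put $A=1000/\gamma$. Call a pair $(s,j)$, with $0\le j<\ell$, *crowded* if the group of $s$ at step $j$ has more than $Ab$ members. This group has at most $4b$ members in expectation. By two applications of Markov's inequality, with probability at least $0.95$ there are at most $0.08\gamma T\ell$ crowded pairs. Call this event $\mathcal E$. It does not involve $z$.

For a uniformly random $s$, the number of $j$ for which $s$ lies in the middle third of its $(j+1)$-window is binomial with parameters $\ell$ and $1/3$. So at least $\gamma T\ell/3-T\sqrt\ell$ such pairs $(s,j)$ have $z_s\neq0$. On $\mathcal E$, for large $\ell$, at least $\gamma T\ell/6$ of these are not crowded. A group with at most $Ab$ members has $\sqrt m\ge m/\sqrt{Ab}$. Hence, on $\mathcal E$, (3) gives

$$G:=\sum_{j<\ell}\mathbb E_j(Y_{j+1}-Y_j)\ge c_1T\ell\sqrt b,\qquad c_1=\frac{\gamma}{156\sqrt A}.$$

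*The union bound.* Expose the $T\ell$ digits one at a time. Then $Y_\ell-G$ is the final value of a martingale, each of whose increments ranges over an interval of length at most $10b$. The Azuma–Hoeffding inequality [13] gives

$$\Pr\big[Y_\ell-G\le-\tfrac12c_1T\ell\sqrt b\big]\le\exp\big(-c_1^2T\ell/(200b)\big).$$

Let $b$ be the largest power of 3 not exceeding $c_1^2\ell/400$. The bound is then at most $e^{-2T}$, and there are at most $5^T$ vectors $z$. So with probability at least $0.95-(5/e^2)^T\ge0.9$, all of them have $Y_\ell\ge\frac12c_1T\ell\sqrt b\ge c_0T\ell^{3/2}$. Finally, (∗) shows that all cells occur equally often. ■

### B. An Array of Squares

We reduce from the following problem. Petrank [15] proved that it is NP-hard for some constant $\epsilon>0$.

GAP 3-DIMENSIONAL MATCHING

INSTANCE: Three disjoint sets of $q$ elements each, and a set $\mathcal T$ of triples with one element from each set. Every element $e$ lies in $\deg e\in\{1,2,3\}$ triples.

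QUESTION: Are there $q$ disjoint triples (YES), or at most $(1-\epsilon)q$ (NO)?

We may assume $\epsilon\le1/2$. We also use the *parity instance*, with $q=2$ and the triples $000,011,101,110$. It is a NO instance, but weight $1/2$ on every triple is a fractional perfect matching.

Take $T=9^\ell$ and offsets $u_1,\dots,u_T$ as in Lemma 1, with $\gamma=\epsilon/108$. Call the offsets *good* if they satisfy its conclusion. Put

$$\delta=\gamma c_0\ell^{3/2}/6=\Theta(\log^{3/2}T).$$

We assume $T\ge T_0$, where $T_0$ is a power of 9 so large that Lemma 1 applies and $1\le\delta\le T$. The array is built as follows.

1) Lay out $T$ *columns* along the positive $x$-axis. From left to right, a column consists of a *gap* of width 1, a vertical *lane* of width 3 for each triple, and a *street* of width 1. Lay out $T$ *rows* along the positive $y$-axis in the same way, with a horizontal lane for each element. Divide every lane into three *tracks* of width 1. Column $i$ and row $j$ meet in *cluster* $(i,j)$.

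2) In cluster $(i,j)$, place three squares for each triple $(e_1,e_2,e_3)$, where its lane crosses the lanes of $e_1,e_2,e_3$. In the local coordinates $[0,3]^2$ of these crossings, the squares are, respectively,
$$(u_j,u_j+1)\times(u_i,u_i+1),\qquad (u_j+1,u_j+2)\times(u_i,u_i+1),\qquad (u_j,u_j+2)\times(u_i,u_i+2).$$
All squares of the array are disjoint.

3) Give each lane a *quota* in cluster $(i,j)$, which is a function of the position across the lane. For a triple, the quota is $\mathbf 1_{(u_j,u_j+2)}$. For an element of the first two sets, it is $\mathbf 1_{(u_i,u_i+1)}$. For an element $e$ of the third set, it is $(\deg e-1)\mathbf 1_{(u_i,u_i+2)}$.

In an *outward choice*, every square escapes up or to the right. The *surplus* of a lane in a cluster is again a function of the position across the lane. It is the number of squares of that cluster escaping along the lane at that position, minus the quota. The lane is *balanced* in the cluster if its surplus is identically zero.

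A perfect matching balances all lanes in all clusters. For a triple in the matching, send the large square up and the two small ones right. For the other triples, do the opposite. In the same way, a fractional perfect matching gives a fractional outward choice with zero surplus.

*Lemma 2:* For a NO instance, every outward choice leaves at least $\epsilon q/3$ lanes unbalanced in each cluster.

*Proof:* Fix a cluster. Let $M$ consist of the triples whose large square goes up, whose small squares go right, and whose three element lanes are balanced. A balanced lane of the first two sets has exactly one square going right. A balanced lane of the third set has exactly one square going up. Hence $M$ is a matching.

Let $e$ be an element of the first set whose lane is balanced, and consider the triple whose square in that lane goes right. It belongs to $M$ unless its own lane, or the lane of another of its elements, is unbalanced. Thus each unbalanced lane accounts for at most three unmatched elements of the first set. At least $\epsilon q$ of these elements are unmatched. ■

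Where a vertical lane of column $i$ crosses the street of row $j$, let $f$ be the sum of the surpluses of that lane in clusters $(i,1),\dots,(i,j)$. Define $f$ symmetrically where a horizontal lane crosses the street of a column. We write $|\mu|$ for the total mass of a measure $\mu$.

*Lemma 3:* Take a NO instance and good offsets. For every outward choice there is a nonzero measure $\mu$ on the crossings of lanes with streets such that:

(a) $\int f\,d\mu\ge3\delta|\mu|$;

(b) the projections of $\mu$ to the two axes do not depend on the choice, and are uniform across each lane and each street.

*Proof:* Give a track the cross coordinate $x\in[0,1]$. In the $s$-th cluster along the track, the surplus has the form $a_s+z_s\mathbf 1[x>u_s]$ with $z_s\in\{-2,\dots,2\}$. Call the track *rich* if at least $\gamma T$ of the $z_s$ are nonzero.

A surplus vanishes at the edge of its lane, so an unbalanced lane has a track with $z_s\neq0$. A cluster meets at most $6q$ lanes, and so at most $18q$ tracks. By Lemma 2, a fraction at least $\epsilon/54=2\gamma$ of all the numbers $z_s$ are nonzero. Hence at least $\gamma N$ of the $N$ tracks are rich.

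For a rich track, take $C_1,\dots,C_T$ from Lemma 1. For any other track, let all $C_j=[0,1]$. On a vertical track of column $i$, place the following masses uniformly:

- mass 1 on the part $C_j$ of its crossing with the street of row $j$, for each $j$;
- mass $T-i+1$ on its whole crossing with the street of row $T$.

Treat horizontal tracks symmetrically. This defines $\mu$, and $|\mu|\le2TN$. Property (b) holds because all cells occur equally often.

Let $\mu_0$ be defined in the same way, but with $C_j=[0,1]$ on all tracks. In $\int f\,d\mu_0$, the integral of the surplus of a vertical lane in cluster $(i,j)$ has weight $(T-j+1)+(T-i+1)$. A horizontal lane has the same weight. Within a cluster these integrals add up to the total side length of the squares minus the total quota, which is

$$4|\mathcal T|-\big(2|\mathcal T|+2q+2(|\mathcal T|-q)\big)=0.$$

Thus $\int f\,d\mu_0=0$ for every outward choice. This is the conservation law.

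Passing from $\mu_0$ to $\mu$ does not affect the constants $a_s$, and by (1) it gains at least $c_0T\ell^{3/2}$ on each rich track. Therefore $\int f\,d\mu\ge\gamma Nc_0T\ell^{3/2}\ge3\delta|\mu|$. ■

### C. Disjoint Instances

We now complete the array to a disjoint REP instance $\mathcal D$.

1) Give the streets quota zero. For each vertical lane or street and each row, place $O(1)$ disjoint rectangles, called *bars*, in its crossing with the gap of that row. Choose them so that the number of bars over each position across the lane or street is 2 minus its quota in that row.

2) For each vertical lane or street of column $i$, place $2(T-i)$ further disjoint bars of full width in the gap of row 1.

3) Do the same for horizontal lanes and streets, using the gaps of the columns.

4) Reflect everything in both axes, and let $R$ be the union of the four copies. In each quadrant, *outward* means away from the axes.

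5) Let $B=O(qT^2)$ be the total number of bars. Cut each bar into $10TB$ equal *slices*, by cuts parallel to its lane or street.

The rectangles of $\mathcal D$ are the squares and the slices. They are pairwise disjoint, and there are $O(q^2T^5)$ of them.

*Lemma 4:* A perfect matching implies $OPT(\mathcal D)\le4T$, and a fractional perfect matching implies $LP(\mathcal D)\le4T$. For a NO instance with good offsets, $OPT(\mathcal D)\ge4T+\delta$.

*Proof:* Use the outward choice with zero surplus, and send all slices outward along their lanes and streets. At a point of cluster $(i,j)$, vertically escaping rectangles contribute at most $2(T-i)+2j$. Horizontally escaping ones contribute at most $2(T-j)+2i$. The sum is $4T$, which proves both upper bounds.

For the lower bound, take a solution with maximum density $d^*$. We may assume $d^*\le5T$. The slices of one bar that escape sideways in the same direction cover a common tile. So at most $10T$ slices of a bar escape sideways, which is a $1/B$ fraction of the bar.

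Redirect these slices outward along their lanes and streets, and reverse every other rectangle that escapes inward. Apply Lemma 3 in each quadrant, and let $\mu$ be the sum of the four measures. On the crossings of lanes with streets, the count above shows that the new density is exactly $4T+f$. Its integral against $\mu$ is therefore at least $(4T+3\delta)|\mu|$.

We compare this with the original solution. A rectangle escaping inward passes through the whole mirror quadrant. By (b), it covers at least as much mass there as it covers when escaping outward. So reversals do not increase the integral. Also by (b), the redirected slices of one bar cover mass at most $|\mu|/B$. All redirections together thus add at most $|\mu|$. Hence $d^*\ge4T+3\delta-1\ge4T+\delta$. ■

*Theorem 1:* There is a constant $c>0$ with the following properties.

(a) For all large $n$, some disjoint instance with at most $n$ rectangles has $OPT\ge LP+c\log^{3/2}n$.

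(b) Unless NP $\subseteq$ BPP, no randomized polynomial-time algorithm finds density at most $OPT+c\log^{3/2}n$, with probability at least $2/3$, on every disjoint instance with $n$ rectangles.

*Proof:* For (a), apply Lemma 4 to the parity instance, with good offsets and $T=\Theta(n^{1/5})$.

For (b), let $T$ be the least power of 9 with $T\ge\max(q,T_0)$, and build $\mathcal D$ with random offsets. Then $n=T^{O(1)}$, so $\delta>c\log^{3/2}n$ for a small $c$. Run the algorithm and accept if its solution has density below $4T+\delta$. A YES instance is accepted with probability at least $2/3$, and a NO instance with probability at most $0.1$. ■

### D. Instances of Every Density

The instance $\mathcal D$ has polynomially large density. For smaller densities we nest many small arrays, in the spirit of Hoffman's tree example in discrepancy theory (see [12]). Nesting requires separate bounds on the *vertical density* and the *horizontal density*, meaning the contributions of rectangles that escape vertically and horizontally. Fixed rectangles provide these bounds.

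The instance $\mathcal N_1$ consists of one array, with its bounding box as $R$, and the following fixed rectangles.

For row $j$, let $Q_j(x)$ be the quota of the vertical lane at $x$, or zero if $x$ lies in no lane. Cut the $x$-axis at the breakpoints of $Q_j$. Over each piece, stand two rectangles on the bottom side of $R$. Exactly $Q_j(x)$ of them end where the first lane of row $j$ begins, and the others have full height. Symmetrically, attach rectangles to the left side for each column. These two kinds of fixed rectangles escape down and left, respectively. In total, $\mathcal N_1$ has $m=O(qT^2)$ rectangles.

To obtain $\mathcal N_k$, start from $\mathcal N_1$. In every tile outside the squares choose a small box, so that the boxes have pairwise disjoint projections on each axis. Put a scaled copy of $\mathcal N_{k-1}$ in every box, and prolong its fixed rectangles to the bottom or left side of $R$. The result is separated. Since $\mathcal N_1$ has at most $(2m+1)^2$ tiles, $\mathcal N_k$ has at most $m^{3k}$ rectangles.

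*Lemma 5:* Always $OPT(\mathcal N_k)\le6kT$. A perfect matching implies $OPT(\mathcal N_k)\le4kT$, and a fractional perfect matching implies $LP(\mathcal N_k)\le4kT$. For a NO instance with good offsets, $OPT(\mathcal N_k)\ge k(4T+\delta)$.

*Proof:* In $\mathcal N_1$, a choice with zero surplus has vertical and horizontal density at most $2T$ each. Sending all squares up gives at most $4T$ and $2T$, respectively. An axis-parallel line meets at most one box, so these bounds are multiplied by $k$ in $\mathcal N_k$. This proves the upper bounds.

For the lower bound, take a solution of $\mathcal N_1$. Reverse the squares that go down or left, and let $\mu$ be given by Lemma 3. Let $\mu'$ have the same $x$-projection as $\mu$ and be spread uniformly over the height of the gap of row 1. Define $\mu''$ likewise in the gap of column 1, using the $y$-projection.

After the reversals, the density is $4T+f$ on the support of $\mu$, and $4T$ on the supports of $\mu'$ and $\mu''$. Its mean under $\mu+\mu'+\mu''$ is thus at least $4T+\delta$. A square going down covers at least as much of $\mu'$ as it covers of all three measures when going up. The same holds for a square going left and $\mu''$. So the original solution also has mean at least $4T+\delta$. In particular, it has density at least $4T+\delta$ on some tile outside the squares.

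Now take a solution of $\mathcal N_k$. Its top-level rectangles give density at least $4T+\delta$ throughout some box. By induction, the copy in that box adds at least $(k-1)(4T+\delta)$ at some point of the box. ■

*Theorem 2:* For all large $n$ and all $d$ with $6T_0\le d\le n$, some separated instance with at most $n$ rectangles has $LP\le d$ and $OPT-LP=\Omega(g(n,d))$.

*Proof:* Use the parity instance with good offsets. Let $T$ be the largest power of 9 not exceeding $\max\{T_0,\min(d/\log n,\ n^{1/10})\}$, and put

$$k=\Big\lfloor\min\Big(\frac d{6T},\ \frac{\log n}{3\log m}\Big)\Big\rfloor .$$

For large $n$ we have $k\ge1$. The instance $\mathcal N_k$ has at most $n$ rectangles, optimum at most $d$, and gap at least $k\delta$.

If $d\ge T_0\log n$, then $T\le d/\log n$ and $\log m=O(\log T)$. So $k=\Omega(\log n/\log T)$ and $k\delta=\Omega(\log n\sqrt{\log T})$. Also $\log T=\Omega(\log(2+d/\log n))$, as required.

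If $d<T_0\log n$, then $T=T_0$ and $k=\Omega(\min(d,\log n/\log m))$. This is $\Omega(d)$, because $m$ is constant. ■

The randomized ETH implies that 3SAT formulas of length $s$ cannot be decided in randomized time $2^{O(\sqrt s)}$. We use only this consequence.

*Theorem 3:* Assume the randomized ETH. There is a constant $c>0$ such that the following holds. Let $d=d(n)$ be computable in time $n^{O(1)}$, with $6T_0\le d\le\log n/\log\log n$ or $\log^2n\le d\le n$ for all large $n$. Then no randomized algorithm with running time $n^{O(1)}$ finds density at most $OPT+c\,g(n,d)$, with probability at least $2/3$, on every separated instance with at most $n$ rectangles and $OPT\le d$.

*Proof:* Given a formula of length $s$, put $n=2^{\lceil\sqrt s\rceil}$. Reduce the formula to a matching instance with $q\le s^{O(1)}=(\log n)^{O(1)}$. Build $\mathcal N_k$ with random offsets, choosing $T$ and $k$ as in Theorem 2. Again $k\ge1$ for large $n$.

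If $d\ge\log^2n$, then $T=\Omega(\log n)$. So $\log m=O(\log T)$, and the first case of that proof applies. If $d\le\log n/\log\log n$, then $T=T_0$ and $\log m=O(\log\log n)$, so $k=\Omega(d)$.

In both cases $k\delta>c\,g(n,d)$ for a small $c$. By Lemma 5, the algorithm would decide the formula with bounded error in time $2^{O(\sqrt s)}$. ■

## IV. The Algorithm

We round the LP solution one binary digit at a time, as in Lovász, Spencer and Vesztergombi [10]. Each digit leads to a signing problem, which we solve first for disjoint and then for overlapping rectangles.

As in [1], running times count operations on real numbers. Both signing procedures take polynomially many steps and tolerate a small inverse-polynomial error in each, so finite precision suffices.

### A. The Signing Problem

SIGNING

INSTANCE: Two directions $\alpha,\beta$, and at most $n$ rectangles $r_i$ with coefficients $c_{i\alpha},c_{i\beta}\in[-1,1]$. For each $*\in\{\alpha,\beta\}$, no tile lies in more than $D\le n$ of the regions $r_{i*}$.

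QUESTION: Find signs $\chi_i=\pm1$ with small *error*, defined as the maximum over $*\in\{\alpha,\beta\}$ and tiles $p$ of

$$\Big|\sum_{i:\ p\subseteq r_{i*}}\chi_ic_{i*}\Big|.\tag{4}$$

Let $L=\log n$, and let $K$ be the least power of 2 with $K\ge2+D/L$. Then $D/K\le L$ and $1\le\log K=O(L)$.

For one direction, project the rectangles onto the side of $R$ to which they escape. No point lies in more than $D$ of these intervals. A segment tree would cut each interval into $O(L)$ parts. The next lemma needs only $O(\log K)$ parts. We ignore the endpoints of intervals when counting coverage.

*Lemma 6:* One can construct in polynomial time a family of *canonical intervals*, with repetitions allowed, such that each projection is a disjoint union of $O(\log K)$ of them and each point lies in $O(L)$ of them.

*Proof:* Build a balanced search tree on the endpoints. Assign each projection to the highest node whose key lies in its closure, and split it at that key into at most two *pieces*. The pieces on one side of one key form a chain $P_1\supseteq P_2\supseteq\cdots$. A point lies only in pieces assigned to nodes on its search path.

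Say that $P_j$ has *class* $h$ if $K^h\le j<K^{h+1}$. Round $j$ up to a multiple $j'$ of $K^{h-1}$, taking $j'=j$ when $h=0$. The *core* of $P_j$ is $P_{j'}$, or the empty set if the chain is too short. Its *tip* is the interval $P_j\setminus P_{j'}$.

Declare all tips canonical. Suppose that a point lies in exactly $k$ pieces of a chain. It lies in the tip of $P_j$ only if $j\le k<j'$. In that case $P_j$ has the same class $h$ as $P_k$, and there are at most $K^{h-1}\le k/K$ such indices $j$. Over all chains, the point lies in at most $D/K\le L$ tips.

Next, cut the search tree into subtrees of at most $\log K$ levels each, so that a search path meets $O(L/\log K)$ of them. For one subtree and one class $h$, the pieces have at most $2K^3$ distinct cores. Build a segment tree on the endpoints of these cores. It writes each core as a disjoint union of $O(\log K)$ intervals. Declare the intervals that are used canonical.

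A point lies in $O(\log K)$ of these intervals. It lies in none of them unless it lies in at least $K^h$ pieces of the subtree. So a point lying in $k\ge1$ pieces of the subtree is affected by at most $1+\log_Kk$ classes, which contribute

$$O(\log K+\log k)=O(\log K+k/K)$$

canonical intervals. Summing along the search path gives $O(L+D/K)=O(L)$. ■

We apply Lemma 6 to $\alpha$ and $\beta$ separately. A rectangle *uses* the canonical intervals in the decompositions of its two projections.

### B. Signing Disjoint Rectangles

Nikolov [14] saves a logarithmic factor in Tusnády's problem by treating one coordinate as time. Here horizontal and vertical escapes call for different coordinates. For disjoint rectangles, a classical ordering of Guibas and Yao [8] serves both. We include a proof.

*Lemma 7:* Disjoint rectangles can be ordered so that those meeting any vertical line appear from bottom to top, and those meeting any horizontal line appear from left to right.

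*Proof:* For $A\ne B$, write $A\prec B$ if the lower left corner of $A$ is strictly below and strictly left of the upper right corner of $B$. It suffices to show that $\prec$ is acyclic. A cycle of length 2 would mean that two rectangles overlap.

Take a shortest cycle $A_1\prec\dots\prec A_k\prec A_1$, where $k\ge3$, and let $A_j$ have the leftmost right side. The left sides of $A_{j-1}$ and $A_j$ are then strictly left of all right sides in the cycle. If the bottom of $A_{j-1}$ is not above that of $A_j$, then $A_{j-1}\prec A_{j+1}$. Otherwise $A_j\prec A_{j-1}$. Either case gives a shorter cycle. ■

We use the following theorem of Aden-Ali [1, Theorem 1]. Given vectors $v_1,\dots,v_m$ of Euclidean norm at most 1, a linear-time algorithm chooses random signs $\chi_i$ such that every prefix sum $\sum_{i\le t}\chi_iv_i$ is a sum of three, possibly dependent, standard Gaussian vectors.

*Lemma 8:* For disjoint rectangles, signs with error $O(L\sqrt{\log K})$ can be found in expected polynomial time.

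*Proof:* Number the rectangles $r_1,\dots,r_m$ as in Lemma 7. Let $v_i$ have one coordinate for each canonical interval. This coordinate is $c_{i*}$ if $r_i$ uses the interval for direction $*$, and zero otherwise. Then $\|v_i\|^2=O(\log K)$. Apply the theorem after scaling, and write $S_t=\sum_{i\le t}\chi_iv_i$.

Fix $*$ and a point of a tile $p$. Let $\theta$ be the indicator vector of the canonical intervals for $*$ that contain the projection of this point, so $\|\theta\|^2=O(L)$. Then $\theta\cdot v_i=c_{i*}$ if the projection of $r_i$ contains that of the point, and $\theta\cdot v_i=0$ otherwise.

Among the rectangles of the first kind, those with $p\subseteq r_{i*}$ form a prefix or a suffix. So the sum in (4) equals $\theta\cdot S_t$ or $\theta\cdot(S_m-S_t)$ for some $t$. It is therefore a sum of at most six centered Gaussians, each of variance $O(L\log K)$.

By a union bound, all $O(n^2)$ sums are $O(L\sqrt{\log K})$ with probability at least $1/2$. We check this and repeat if necessary. ■

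### C. Signing Overlapping Rectangles

Without a common order, we adapt the walk of Bansal and Garg [4], steering it with an exponential potential as in [9].

*Lemma 9:* For arbitrary rectangles, signs with error $O(L\log K)$ can be found in deterministic polynomial time.

*Proof:* For each canonical interval, list the rectangles that use it, in order of decreasing reach of $r_{i*}$ from the side of $R$. Each rectangle is in at most $\Delta=O(\log K)$ lists. A *test* $w$ is the coefficient vector of a sum in (4), or its negative. The index set of that sum is a disjoint union of prefixes of $O(L)$ lists, and these lists have total length at most $D$.

We move a vector $y$ inside the cube $[-1,1]^m$, starting from $0$. Index $i$ is *alive* if $|y_i|<1-1/n$, and only alive coordinates move. Let $a$ be the number of alive indices.

*Batches.* Each list runs through its own *epochs*. At the start of an epoch, cut its alive entries into consecutive *batches* of size $8\Delta$, leaving a shorter remainder. The epoch ends when at most half of these entries are still alive. A list has fewer than twice its current number of alive entries at the start of its epoch, so there are always at most $2\Delta a/(8\Delta)=a/4$ batches.

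For a test $w$, let $S_w$ consist of the alive indices in its prefixes that are not in a batch wholly contained in the corresponding prefix. Let $Q_w$ start at $0$, and in each step add to it the change of $\sum_{i\in S_w}y_i^2$.

During one epoch, a list contributes fewer than $8\Delta$ indices to $S_w$. Each stays in $S_w$ until it dies or the epoch ends, so its changes telescope to at most 1. A list of length $k$ has at most $1+\log k\le1+\log K+k/K$ epochs. Summing over the lists of $w$, we always have

$$Q_w\le O(\Delta L\log K)=O(L\log^2K).\tag{5}$$

*One step.* Put $\lambda=1/(64\log K)$ and

$$\Phi=\sum_w\phi_w,\qquad\phi_w=\exp(\lambda\,w\cdot y-32\lambda^2Q_w).$$

Let $h_w$ have entries $w_i-64\lambda y_i$ on $S_w$ and zero elsewhere. These entries are at most 2 in absolute value.

Consider the positive semidefinite matrix $M=\sum_w\phi_wh_wh_w^{\mathsf T}$ on the alive coordinates. After its nonzero diagonal entries are scaled to 1, it has trace at most $a$, and so at most $a/4$ eigenvalues above 4. Hence all $v$ in some subspace of dimension at least $3a/4$ satisfy

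$$\sum_w\phi_w(h_w\cdot v)^2\le4\sum_iM_{ii}v_i^2\le16\sum_w\phi_w\sum_{i\in S_w}v_i^2.\tag{6}$$

If $a\ge3$, this subspace contains a unit vector $v$ that is orthogonal to $y$ and has $\sum c_{i*}v_i=0$ on every batch, where $*$ is the direction of the batch's list. The batch conditions give $w\cdot v=\sum_{i\in S_w}w_iv_i$. So the move $y\to y\pm v/n$ changes the exponent of $\phi_w$ by $\pm A_w-B_w$, where

$$A_w=\frac\lambda n\,h_w\cdot v,\qquad B_w=\frac{32\lambda^2}{n^2}\sum_{i\in S_w}v_i^2 .$$

Both $|A_w|$ and $B_w$ are at most 1. Averaged over the two signs, $\phi_w$ is multiplied by

$$e^{-B_w}\cosh A_w\le1+A_w^2-B_w/2 .$$

By (6), $\sum_w\phi_w(A_w^2-B_w/2)\le0$. So one of the two moves does not increase $\Phi$, and we make that move.

*The end of the walk.* Each step stays in the cube and raises $\|y\|^2$ by $n^{-2}$. After at most $n^3$ steps we thus have $a\le2$. Initially $\Phi=O(n^2)$, so by (5) every test satisfies

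$$w\cdot y\le O(L)/\lambda+32\lambda Q_w\le O(L\log K).$$

Rounding each $y_i$ to the nearest sign changes $w\cdot y$ by at most 3. ■

### D. Summary of the Algorithm

```
ALGORITHM SIGNROUND(REP instance):
  1. Solve the LP, with each fixed rectangle sent to its own side.
  2. Let J = ceil(log 4n). Round each variable up or down to a
     multiple of 2^(-J), keeping the sum for each rectangle at 1.
  3. for j = J down to 1 do
       For each rectangle, pair up its variables that are odd
       multiples of 2^(-j).
       for each of the six pairs of directions {α, β} do
         Sign the rectangles having such a pair, with coefficients
         +1 for α and -1 for β. Use Lemma 8 if the instance is
         separated, and Lemma 9 otherwise.
         Add χ_i 2^(-j) to x_iα and subtract it from x_iβ.
  4. Return the better of this solution and that of LPAPX.
```

*Theorem 4:* With Lemma 9, SIGNROUND runs in deterministic polynomial time on every instance, and returns density at most

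$$LP+O\big(\min\{LP,\ \log n\cdot\log(2+LP/\log n)\}\big)\le LP+O(\log^2n).$$

With Lemma 8, it runs in expected polynomial time on every separated instance, and returns density at most

$$LP+O(g(n,LP))\le LP+O(\log^{3/2}n).$$

*Proof:* Before round $j$, all variables are multiples of $2^{-j}$. The four variables of a rectangle sum to 1, so an even number of them are odd multiples, and the pairing exists. The updates keep the variables nonnegative, preserve their sums, and make them multiples of $2^{-j+1}$. The final solution is therefore integral. Fixed rectangles never take part, so Lemma 8 applies to separated instances.

Let $d_j$ be the maximum fractional density before round $j$, and let $d_0$ be the final density. Step 2 gives $d_J\le LP+1$. Every paired variable is at least $2^{-j}$, so we may take $D=\min(n,2^jd_j)$ in round $j$. Put $\eta=1/2$ for Lemma 8 and $\eta=1$ for Lemma 9. For an absolute constant $C$,

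$$d_{j-1}\le d_j+C\,2^{-j}L\log^\eta(2+2^jd_j/L).\tag{7}$$

Write $e_j=2+d_j/L$. The logarithm in (7) lies between 1 and $j+\log e_j\le(j+1)e_j$. Hence $e_{j-1}\le(1+C(j+1)2^{-j})\,e_j$. The product of these factors converges, so $e_j=O(e_J)$ for all $j$. Summing (7) now gives

$$d_0-d_J\le CL\sum_{j\ge1}2^{-j}\big(j+\log e_J+O(1)\big)^\eta=O\big(L\log^\eta(2+LP/L)\big).$$

LPAPX has error at most $3LP$, which gives the other term of each minimum. The simplified bounds follow from $LP\le n$. ■

Theorems 2 and 4 together determine the gap of the LP on separated instances.

*Corollary 1:* For large $n$ and $6T_0\le d\le n$, the supremum of $OPT-LP$ over separated instances with at most $n$ rectangles and $LP\le d$ is $\Theta(g(n,d))$.

Theorem 4 also improves the threshold $\epsilon^{-2}\log n$ of [3].

*Corollary 2:* There is a constant $C$ such that, for every $\epsilon\in(0,1)$, SIGNROUND with Lemma 9 is a deterministic $(1+\epsilon)$-approximation on all instances with $OPT\ge C\epsilon^{-1}\log(2/\epsilon)\log n$.

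### E. Weighted REP

In weighted REP [11], the region $r_{i*}$ contributes a weight $w_{i*}\ge0$ to the density, and the density constraints of the LP carry these weights. Let $w_{\max}>0$ be the largest weight.

*Theorem 5:* For weighted REP, density $LP+O(w_{\max}\log^2n)$ can be found in deterministic polynomial time. If all rectangles are disjoint, density $LP+O(w_{\max}\log^{3/2}n)$ can be found in expected polynomial time.

*Proof:* Solve the weighted LP, treating fixed rectangles like all others. Run steps 2 and 3 with $c_{i\alpha}=w_{i\alpha}/w_{\max}$, $c_{i\beta}=-w_{i\beta}/w_{\max}$ and $D=n$. Step 2 adds at most $w_{\max}$ to the density. Round $j$ adds $O(2^{-j}w_{\max}L^{1+\eta})$, with $\eta$ as before. Summing over $j$ gives both bounds. ■

## V. Concluding Remarks

The LP of Ma, Kong, Wong and Young always predicts the optimal density to within $O(\log^2n)$, although the exact agreement seen in their experiments does not hold in the worst case. For disjoint rectangles its worst error is $\Theta(\log^{3/2}n)$. Unless NP $\subseteq$ BPP, no polynomial-time algorithm improves on this order.

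Three gaps remain:

- For arbitrary overlapping rectangles, our upper and lower bounds on the LP gap differ by a factor $O(\sqrt{\log(2+d/\log n)})$.
- Theorem 3 does not cover densities between $\log n/\log\log n$ and $\log^2n$.
- The nested instances use overlapping fixed rectangles, so the gap of fully disjoint instances at small densities is not determined.

All our results are asymptotic. We have not optimized the constants or run experiments.

## References

[1] I. Aden-Ali. Optimal online discrepancy minimization in linear time. arXiv:2607.04388, 2026.

[2] A. Agrawal, P. Ashok, M. Bentert, S. Jana, A. Sahu, S. Saurabh, and K. Singanporia. Computational boundaries for escaping rectangles. In *Proc. ESA*, LIPIcs 388, article 49, 2026.

[3] A. Ahmadinejad, S. Assadi, E. Emamjomeh-Zadeh, S. Yazdanbod, and H. Zarrabi-Zadeh. On the rectangle escape problem. *Theoretical Computer Science*, 689, 2017.

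[4] N. Bansal and S. Garg. Algorithmic discrepancy beyond partial coloring. In *Proc. STOC*, 2017.

[5] A. Basu Roy, A. Maheshwari, S. Govindarajan, N. Misra, S. C. Nandy, and S. Shetty. The runaway rectangle escape problem. arXiv:1603.04210, 2016.

[6] M. Bentert, A. Heindl, E. Tadewaldt, and S. Wang. Parameterized complexity of runaway rectangle escape. arXiv:2612.08277, 2026.

[7] M. Charikar, A. Newman, and A. Nikolov. Tight hardness results for minimizing discrepancy. In *Proc. SODA*, 2011.

[8] L. J. Guibas and F. F. Yao. On translating a set of rectangles. In *Proc. STOC*, 1980.

[9] A. Levy, H. Ramadas, and T. Rothvoss. Deterministic discrepancy minimization via the multiplicative weight update method. In *Proc. IPCO*, 2017.

[10] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7, 1986.

[11] Q. Ma, H. Kong, M. D. F. Wong, and E. F. Y. Young. A provably good approximation algorithm for rectangle escape problem with application to PCB routing. In *Proc. ASP-DAC*, 2011.

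[12] J. Matoušek. *Geometric Discrepancy: An Illustrated Guide*. Springer, 1999.

[13] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press, 1989.

[14] A. Nikolov. Tighter bounds for the discrepancy of boxes and polytopes. *Mathematika*, 63, 2017.

[15] E. Petrank. The hardness of approximation: Gap location. *Computational Complexity*, 4, 1994.

[16] Z. Wei. Tight bounds for Tusnády's problem in the plane. arXiv:2610.08130, 2026.
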